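# Privacy Amplification by Eigen-decomposition for Randomized-Response Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `ppDSC` algorithm of Guo, Li, Chang and Ma, each machine perturbs its network layers by randomized response (RR) and transmits only the leading eigenvectors of a debiased sum of squares. Its known privacy guarantee is the budget $\epsilon$ of RR, which would hold even if the perturbed layers were published. We ask how private the eigenvectors really are. Consider a multi-layer stochastic block model on $n$ nodes, and let the eigenvectors be sent at any polynomial precision. For fixed $\epsilon$, we prove that with high probability over the input, every edge is protected with budget $n^{-1/2}\operatorname{polylog}(n)$ and any polynomially small $\delta$. This rate is optimal up to the logarithmic factor, and it fails for worst-case inputs. The true budget can also vanish when $\epsilon$ grows logarithmically or is infinite. These results follow from a stronger one: the exact counts of all bounded rooted trees, at all nodes of the perturbed network, satisfy the same guarantee.

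## 1 Introduction

Randomized response is the simplest way to make a network differentially private (DP). Each potential edge is flipped independently, and any analysis can then be run on the result. Guo et al. (2023) build their distributed community detection algorithm `ppDSC` on it. Each machine perturbs its layers, corrects the bias, and sends $K$ eigenvectors to a server, which aligns and averages them.

Their privacy theorem is an application of the post-processing property, so it treats the server as if it had received the perturbed layers. The eigen-decomposition is done locally only to save communication. But when one party performs all the local steps, the perturbed layers never leave the machine. *Does the eigen-decomposition itself provide privacy?*

Two problems stand in the way of an answer. The first is that a short message need not be private. With $n+\log_2 n$ bits one can list the neighbors of a node of largest degree. In an exchangeable network this exposes a given perturbed edge with probability of order $1/n$, far above an acceptable $\delta$.

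The second problem is that RR noise is discrete, so precise linear measurements can leak through their arithmetic. Suppose that all entries of a known vector $x$ are even except $x_j$. Then the parities of $\tilde Ax$ reveal column $j$ of the perturbed matrix $\tilde A$, however flat $x$ is. An eigenvector equation is such a measurement, with coefficients that depend on the noise.

This paper resolves both problems. Its contributions are as follows.

First, we show that for a fixed RR budget the message of `ppDSC` has true budget $n^{-1/2}\operatorname{polylog}(n)$, at all inputs outside a set of negligible probability. The adversary may know the communities and every other true edge. A vanishing budget is also obtained for versions of RR that only add or only delete edges, for which post-processing gives no finite budget.

Second, we show that the statement is sharp in two respects. The rate $n^{-1/2}$ cannot be improved, and the exceptional inputs cannot be removed.

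Third, the amplification is not special to eigenvectors. It holds for the exact integer counts of all rooted trees of bounded size at all nodes. These include degrees and walk counts.

### 1.1 Related work

Spectral clustering after RR was analyzed by Hehir et al. (2022) for one layer and by Guo et al. (2023) for many, the latter using the debiased squares of Lei and Lin (2023). Both obtain privacy by post-processing. Other private spectral methods inject continuous randomness designed for the purpose (Blocki et al., 2012; Dwork et al., 2014; Hardt and Price, 2014). They have worst-case guarantees, and we do not claim a better trade-off than theirs. Their analyses do not apply to RR noise.

Shuffling $n$ reports reduces a fixed local budget to order $n^{-1/2}$, up to a logarithmic factor (Erlingsson et al., 2019; Feldman et al., 2021). The work closest to ours is Koskela et al. (2025), who state a bound of this order for RR followed by a secret permutation of the nodes. That mechanism discards the node identities, which the server of `ppDSC` needs. We do not rely on their statement, since an adversary who knows a dense random input can undo the permutation by graph alignment (Cullina and Kiyavash, 2016). In our setting all node identities are public. Guarantees at typical or given inputs were introduced by Hall et al. (2013) and Soria-Comas et al. (2017).

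Edge probabilities of a dense random graph given its degrees are well understood (McKay, 2011). Local limit theorems are known for a bounded number of global subgraph counts (Sah and Sawhney, 2022; Sah et al., 2024). We condition on order $n$ nonlinear counts at once.

Our proofs borrow several tools. Graph factors (Janson, 1994) and decoupling (Costello et al., 2006) are combined as in Sah and Sawhney (2022). We also use the coupling of Mineka (1973) and the binomial mechanism (Dwork et al., 2006). Two further ideas are boosting over the petals of a sunflower (Abbe and Sandon, 2023) and the use of privacy to control adaptive queries (Dwork et al., 2015).

### 1.2 Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. The distance from $x\in\mathbb R$ to the nearest integer is $|x|_{\mathbb T}$. The standard basis vectors are $\mathbf e_a$, and $\mathrm{TV}$ is the total variation distance between laws. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants independent of $n$.

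### 1.3 Organization

Section 2 gives the model and the privacy notion. Section 3 describes the message and the tree counts. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix. The paper contains no experiments.

## 2 Problem formulation

### 2.1 The model for locally stored layers

Each edge is stored on one machine, and machines randomize independently. It is therefore enough to study one machine, holding $s$ layers $A=(A_1,\dots,A_s)$.

The nodes form communities $\mathcal C_1,\dots,\mathcal C_K$ with membership matrix $\Theta\in\{0,1\}^{n\times K}$. Both $s$ and $K$ are fixed. Let $P_l=\Theta B_l\Theta^\top$, where $B_l\in[0,1]^{K\times K}$ is symmetric.

A *slot* $e=(l,\{a,b\})$ consists of a layer and a pair of distinct nodes. The variables $A_e=A_{l,ab}$ are independent Bernoulli$(P_{l,ab})$, and the diagonals are zero. We write $A_{-e}$ for the values at all slots other than $e$. Two inputs are *neighbors* if they differ in one slot.

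### 2.2 Randomized response and privacy at an input

Independently over slots, RR keeps a 1 with probability $q$ and keeps a 0 with probability $q'$. The result is denoted by $\tilde A$. The choice $q=q'=\mathrm e^\epsilon/(1+\mathrm e^\epsilon)$ makes $\tilde A$ $\epsilon$-edge-DP. We allow all $q,q'\in(1/2,1]$, possibly depending on $n$, and measure the injected noise by
$$
\kappa=\min_e\mathbb E\operatorname{Var}(\tilde A_e\mid A_e)=\min_{l,\,a\ne b}\big\{P_{l,ab}\,q(1-q)+(1-P_{l,ab})\,q'(1-q')\big\}.
$$
We assume $\kappa>0$. With $\pi_e=\mathbb E\tilde A_e$, we have $\kappa\le\pi_e(1-\pi_e)$.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon',\delta)$-edge-DP at $A$* if, for every neighbor $A'$ and every measurable set $S$,
$$
\mathbb P(\mathcal M(A)\in S)\le \mathrm e^{\epsilon'}\mathbb P(\mathcal M(A')\in S)+\delta,
$$
and the same holds with $A$ and $A'$ exchanged.

These probabilities involve only the randomness of the mechanism. The usual edge-DP is this property at every $A$.

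## 3 The message of a local machine

### 3.1 Bias-adjusted eigenvectors

Up to scaling, the matrix that `ppDSC` decomposes is
$$
M=\sum_{l=1}^s\Big(\bar A_l^2-\frac{(q')^2}{(q+q'-1)^2}G_l\Big),\qquad
\bar A_l=\frac{\tilde A_l-(1-q')(\mathbf 1\mathbf 1^\top-I)}{q+q'-1},\qquad G_l=\operatorname{diag}(\tilde A_l\mathbf 1).
$$
Let $\hat V\in\mathbb R^{n\times K}$ contain its $K$ leading eigenvectors. A privacy statement must also specify the basis and the precision in which this eigenspace is sent. We take the *message* to be
$$
Y=\hat VO+\tau\Xi, \tag{1}
$$
where $O$ is a uniformly random $K\times K$ orthogonal matrix and $\Xi$ has independent uniform entries on $[-1/2,1/2]$.

The server's Procrustes alignment makes the choice of basis irrelevant to its estimated subspace. Rounding $Y$ to the grid $\tau\mathbb Z$ is exactly stochastic rounding of $\hat VO$. Hence $\tau=n^{-D}$ covers transmission with $D\log_2n$ binary digits per entry. The constant $D$ may be arbitrarily large, and the proof uses $\tau\Xi$ only to absorb an approximation error.

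### 3.2 Rooted tree counts

We compare $Y$ with a more informative statistic. Consider a rooted tree whose vertices have colors in $[K]$ and whose edges have colors in $[s]$. Its *count at node $a$* is the number of homomorphisms sending the root to $a$. A homomorphism is a map into $[n]$, not necessarily injective, that sends vertices of color $k$ into $\mathcal C_k$ and edges of color $l$ to edges of $\tilde A_l$.

Let $X_t=X_t(\tilde A)$ be the matrix of these counts, with one row per node and one column per tree with at most $t$ edges. Then $X_0=\Theta$, the entries of $X_t$ lie in $\{0,\dots,n^t\}$, and $X_t$ is a submatrix of $X_{t+1}$.

**Lemma 1.** *Let $X=X_t(\tilde A)$. If a network $\tilde A'$ satisfies $\tilde A'_lX=\tilde A_lX$ for all $l$, then $X_{t+1}(\tilde A')=X_{t+1}(\tilde A)$.*

*Proof.* A column of $X_{u+1}$ is the entrywise product of a community indicator and of vectors $\tilde A_lx$, one for each child of the root, where $x$ is a column of $X_u$. Induct on $u\le t$. ∎

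## 4 Theoretical analysis

The following assumptions involve fixed constants $c,\gamma>0$.

**Assumption 1 (Balanced communities).** Every community has at least $cn$ nodes.

**Assumption 2 (Local signal).** We have $q+q'-1\ge c$. For some $\rho\ge n^{-1/2+\gamma}$, all entries of the $B_l$ are at most $\rho$, and $\sum_lB_l^2\succeq c\rho^2I$.

**Remark 1.** Assumption 2 is a one-machine version of the full-rank assumption of Guo et al. (2023). For fixed $\epsilon$ and $s$, their accuracy guarantee requires $\rho\gtrsim\sqrt{\log n/n}$. Our density condition is stronger by an arbitrarily small power of $n$.

We begin with the tree counts, which need neither rounding nor an eigen-gap.

**Theorem 1 (Tree counts).** *For every $T\ge1$ there is $C=C(T)$ with the following property. Suppose that Assumption 1 holds and*
$$
\epsilon':=\frac{1}{\sqrt n}\Big(\frac{\log n}{\kappa}\Big)^{C}\le1. \tag{2}
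$$
*Fix $D>0$ and let $n$ be sufficiently large. With probability at least $1-n^{-D}$ over $A$, the mechanism $A\mapsto X_T(\tilde A)$ is $(\epsilon',n^{-D})$-edge-DP at $A$.*

**Remark 2.** The proof has three parts.

1. Every row of $X_T$ is a signed sum of a few random rows. This excludes arithmetic leaks like the one in Section 1.
2. Consequently, the noise on a small node set can imitate a change in a given edge with probability at least $1/2$.
3. Many disjoint node sets together act as binomial noise on that edge. Privacy of $X_t$ shows that this noise is almost unbiased given $X_t$, which gives privacy of $X_{t+1}$.

Our main result follows by approximating $\hat V$ with subspace iteration.

**Theorem 2 (Amplification).** *Suppose that Assumptions 1 and 2 hold. Fix $D>0$ and let $\tau\ge n^{-D}$. There is $C=C(D,\gamma)$ such that the following holds whenever $n$ is sufficiently large and (2) is satisfied. With probability at least $1-n^{-D}$ over $A$, the message (1) is $(\epsilon',n^{-D})$-edge-DP at $A$.*

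With $m$ such machines, a union bound gives the same guarantee for the server's entire view, with probability at least $1-mn^{-D}$. The next corollary follows by evaluating $\kappa$, with $\alpha_0=1/(7C)$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following budgets hold.*

| Randomized response | Budget from post-processing | Budget $\epsilon'$ |
|---|---|---|
| $q,q'<1$ fixed | constant | $n^{-1/2}\operatorname{polylog}(n)$ |
| $q=q'$ with $\epsilon=\alpha_0\log n$ | $\alpha_0\log n$ | at most $n^{-1/3}$ |
| $q=1$, $q'<1$ fixed, $\rho\le1/2$ | $\infty$ | $n^{-1/2}\operatorname{polylog}(n)$ |
| $q'=1$, $q<1$ fixed, entries of all $B_l$ at least $n^{-\alpha_0}$ | $\infty$ | at most $n^{-1/3}$ |

**Remark 3 (Choice of $(q,q')$).** The error bounds of Guo et al. (2023) have their non-private order when $1-q'\lesssim\rho$. For $\rho\to0$, post-processing then gives only a diverging budget. The second row shows that, when $\rho\gtrsim n^{-\alpha_0}$, the same accuracy is compatible with a vanishing budget at typical inputs. Those authors also find that flips from 0 to 1 are the harmful ones. In the last row, such flips are not used at all.

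The remaining two theorems show that Theorem 2 has the right form.

**Theorem 3 (Optimal rate).** *Suppose that Assumptions 1 and 2 hold, $q,q'<1$ are fixed, and $\tau\le n^{-2}$. If the message is $(\epsilon',\delta)$-edge-DP at $A$ with probability at least $1-\delta$, then $(\epsilon')^2+\delta\gtrsim1/n$.*

**Theorem 4 (Exceptional inputs).** *Let $K\ge2$, let $q,q'$ be fixed, and let $\tau\le n^{-2}$. There is $c_*>0$ such that, for all large $n$, some pair of neighboring inputs gives messages at total variation distance at least $c_*$.*

Thus, for fixed $\epsilon$ and $\tau=\delta=n^{-D}$ with $D\ge2$, the true budget is $n^{-1/2+o(1)}$ at typical inputs and of constant order in the worst case.

## 5 Conclusion

The step of `ppDSC` that saves communication also amplifies privacy. At typical inputs it gains the same power of $n$ as shuffling $n$ reports. The gain applies to anyone who sees only the message; a party that sees $\tilde A$ is still governed by $\epsilon$.

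The results are asymptotic. The exponent $C$ is large and grows with the precision, so they give no useful numerical budget at practical network sizes. We conjecture that the right rate is $(n\kappa)^{-1/2}$ up to logarithms, which would cover $\epsilon=\alpha\log n$ for every $\alpha<1$. We have not proved this, nor determined how much precision the message can carry before amplification stops.

## Appendix

Section A proves the arithmetic property of tree counts. Section B proves the theorems, and Section C collects auxiliary lemmas.

In Sections A and B.1, $T$ is fixed and $\Lambda=\kappa^{-1}\log n$. Let $r$ be the number of columns of $X_T$, and put $\beta=r\log(n^{T+1}+1)$. Subset sums of the rows of $X_T$ take at most $\mathrm e^\beta$ values.

We take $n$ large, so that $\Lambda$ exceeds any given constant and $\beta/\kappa\le\Lambda^2/2$. All exponents of $\Lambda$ depend only on $T$. By choosing $C$ in (2) large, we may assume that every power of $\Lambda$ appearing below is at most $\sqrt n$.

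## A Integer relations among tree counts

A set $B\subset[n]$ *spans* a matrix with rows $x_1,\dots,x_n$ if every $x_i$ equals $\sum_{b\in B}\alpha_bx_b$ for some $\alpha\in\{-1,0,1\}^B$.

**Proposition A.1.** *There is an integer $R$ with $\Lambda\le R\le\Lambda^{O(1)}$ such that a uniformly random $R$-subset of $[n]$, independent of the network, spans $X_T$ with probability at least $1-\mathrm e^{-\Lambda^4}$.*

Fix a community $\mathcal C$. A *pattern* $H$ is a connected rooted colored graph with between 1 and $T$ edges, whose root has the color of $\mathcal C$. It has no loops, and parallel edges have different colors. Let $d(H)$ be its number of edges and $v(H)$ its number of non-root vertices. Its *rank* is $(T+1)d(H)+v(H)$. Patterns are taken up to isomorphism.

For $a\in\mathcal C$, define
$$
N_H(a)=\sum_J\prod_{e\in J}\tilde A_e,\qquad \chi_H(a)=\sum_J\prod_{e\in J}(\tilde A_e-\pi_e).
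$$
Here $J$ runs over the sets of slots that form a copy of $H$ rooted at $a$. There are at most $n^{v(H)}$ such sets.

**Lemma A.1.** *For every realization of $\tilde A$ and every $\theta\in\mathbb R^r$, there are numbers $c_0,c_H\in[-1/2,1/2]$ such that the rows $x_a$ of $X_T$ satisfy*
$$
\theta^\top x_a\equiv c_0+\sum_Hc_H\chi_H(a)\pmod 1\qquad\text{for all }a\in\mathcal C. \tag{3}
$$

*Proof.* Let $\mathcal L_d\subset\mathbb R^{\mathcal C}$ be spanned by the constants and the $N_H$ with $d(H)\le d$. Consider any rooted colored graph with at most $d$ edges, possibly disconnected. Its homomorphism count factorizes over components, and the components without the root contribute a factor independent of $a$. Grouping the homomorphisms of the root component by their image shows that the count lies in $\mathcal L_d$. By inclusion–exclusion over vertex identifications, so does the injective count.

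Expand the products defining $\chi_H$. Since $\pi_e$ depends only on colors, $\chi_H-N_H$ is a linear combination of injective counts of graphs with fewer edges than $H$. Thus $\chi_H-N_H\in\mathcal L_{d(H)-1}$.

Any $f\in\mathcal L_d$ equals $\sum_{d(H)=d}\theta_HN_H$ plus an element of $\mathcal L_{d-1}$. The $N_H$ are integer-valued, so modulo 1 we may replace $\theta_H$ by some $c_H\in[-1/2,1/2]$. Then $f$ is congruent to $\sum_{d(H)=d}c_H\chi_H$ plus an element of $\mathcal L_{d-1}$. The function $a\mapsto\theta^\top x_a$ lies in $\mathcal L_T$, and descending in $d$ proves (3). ∎

**Lemma A.2.** *There is $C_1$ with the following property. Let $F=c_0+\sum_{H'}c_{H'}\chi_{H'}$ have deterministic coefficients. Suppose that $H$ has maximal rank among the patterns in the sum and that $0<|c_H|\le1/2$. With probability at least $1-\exp(-n\Lambda^{-C_1})$, at least $n\Lambda^{-C_1}$ nodes $a\in\mathcal C$ satisfy*
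$$
|F(a)|_{\mathbb T}\ge\Lambda^{-C_1}\min\{1,|c_H|n^{v(H)/2}\}.
$$

*Proof.* **Step 1: isolating $H$.** Number the vertices of $H$ as $0,\dots,v$, with root $0$, so that every non-root vertex has an earlier neighbor. Choose disjoint node sets $W_0,\dots,W_v$ of size $n'=\lfloor cn/(T+1)\rfloor$ in the corresponding communities. An edge of $H$ of color $l$ between $j$ and $j'$ defines a *block*: the slots of layer $l$ between $W_j$ and $W_{j'}$.

Let $\tilde A'$ be an independent copy of $\tilde A$. For a set $I$ of blocks, let $F^I$ be $F$ evaluated with $\tilde A'$ in place of $\tilde A$ on those blocks. We claim that, for $w_0\in W_0$,
$$
f_0(w_0):=\sum_I(-1)^{|I|}F^I(w_0)=c_H\sum_{w_1\in W_1,\dots,w_v\in W_v}\ \prod_e(\tilde A_e-\tilde A'_e), \tag{4}
$$
where $e$ runs over the copy of $H$ that places vertex $j$ at $w_j$.

Indeed, a monomial survives the alternating sum only if it meets every block. By maximality of the rank, it then has exactly one slot in each block and no other slot. It has a node in each $W_j$, and by maximality again it has exactly one. It is therefore one of the copies in (4).

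**Step 2: summing over one vertex at a time.** Put $f_v=c_H$ and
$$
f_{j-1}(w_0,\dots,w_{j-1})=\sum_{w_j\in W_j}\xi(w_0,\dots,w_j)\,f_j(w_0,\dots,w_j),
$$
where $\xi$ is the product of $\tilde A_e-\tilde A'_e$ over the edges from $j$ to earlier vertices. This recursion ends at (4). The variables $\xi$ at step $j$ are independent of $f_j$. Each is symmetric and is nonzero with probability in $[\phi,1/2]$, where $\phi=\kappa^T$.

Define $\varrho_v=1$, $\sigma_v=|c_H|$, and
$$
\varrho_{j-1}=\phi\varrho_j/8,\qquad \sigma_{j-1}=\tfrac1{16}\min\big\{1,\sigma_j\sqrt{\phi\varrho_jn'/2}\big\}.
$$
Condition on $f_j$, and suppose that $|f_j|_{\mathbb T}\ge\sigma_j$ on at least a fraction $\varrho_j$ of the tuples. At least a fraction $\varrho_j/2$ of the prefixes $(w_0,\dots,w_{j-1})$ then have at least $\varrho_jn'/2$ such extensions. By Lemma C.1, each of these prefixes satisfies $|f_{j-1}|_{\mathbb T}\ge\sigma_{j-1}$ with probability at least $\phi/2$.

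Identify the prefixes with $\mathbb Z_{n'}^j$ and partition them into cosets of the diagonal. The $n'$ prefixes in one coset use disjoint slots, so their values of $f_{j-1}$ are conditionally independent. Apply Hoeffding's inequality in each coset. Except with probability $n^T\exp(-2n'\varrho_{j-1}^2)$, we get $|f_{j-1}|_{\mathbb T}\ge\sigma_{j-1}$ on at least a fraction $\varrho_{j-1}$ of all prefixes.

Consequently, except with probability $Tn^T\exp(-2n'\varrho_0^2)$, at least $\varrho_0n'$ nodes satisfy $|f_0|_{\mathbb T}\ge\sigma_0$. Here $\varrho_0\ge\Lambda^{-O(1)}$ and $\sigma_0\ge\Lambda^{-O(1)}\min\{1,|c_H|n^{v/2}\}$.

**Step 3: decoupling.** Let $\mathcal B$ be the event that fewer than $2^{-T}\varrho_0n'$ nodes satisfy $|F|_{\mathbb T}\ge2^{-T}\sigma_0$. If $\mathcal B$ holds for every $F^I$, the conclusion of Step 2 fails. Lemma C.3(b) gives $\mathbb P(\mathcal B)^{2^T}\le Tn^T\exp(-2n'\varrho_0^2)$, which proves the lemma. ∎

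*Proof of Proposition A.1.* **Step 1: no node is arithmetically exceptional.** We show that, for some $C_2$, the following holds except with probability $O(n\mathrm e^{-\Lambda^5})$.

$(\ast)$ For every $\theta$ with $\max_i|\theta^\top x_i|_{\mathbb T}\ge1/7$, at least $n\Lambda^{-C_2}$ nodes $a$ satisfy $|\theta^\top x_a|_{\mathbb T}\ge\Lambda^{-C_2}$.

By Lemma C.3(a) with $p=\Lambda^5$ and Markov's inequality, we may assume that
$$
|\chi_H(a)|\le\Lambda^{3T}n^{v(H)/2}\quad\text{for all communities and all }H,a. \tag{5}
$$
By a union bound, we may also assume the conclusion of Lemma A.2 for all coefficient vectors with entries in $n^{-T-2}\mathbb Z\cap[-1/2,1/2]$. There are polynomially many of these.

Suppose that $|\theta^\top x_i|_{\mathbb T}\ge1/7$, and let $\mathcal C$ be the community of $i$. Round the coefficients in (3) toward zero to this grid. The right side of (3) changes by $O(n^{-2})$. Put $\Gamma=\Lambda^{C_1+3T+1}$, and call a pattern $H$ of rank $j$ *active* if $|c_H|n^{v(H)/2}\ge\Gamma^{-j}$.

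If no pattern is active, (5) shows that $\theta^\top x_a\equiv c_0+o(1)$ uniformly on $\mathcal C$. Hence $|\theta^\top x_a|_{\mathbb T}\ge1/8$ on all of $\mathcal C$.

Otherwise, let $j$ be the largest rank of an active pattern. By (5), the terms of rank above $j$ contribute $O(\Lambda^{3T}\Gamma^{-j-1})=o(\Lambda^{-C_1}\Gamma^{-j})$. Lemma A.2 applies to the remaining terms. It gives $|\theta^\top x_a|_{\mathbb T}\ge\frac12\Lambda^{-C_1}\Gamma^{-j}$ at $n\Lambda^{-C_1}$ or more nodes. This proves $(\ast)$.

**Step 2: sampling.** Assume $(\ast)$, and let $B$ be a random set of size $R=\lceil\Lambda^{3C_2+6}\rceil$. Take $\theta\in n^{-T-1}\mathbb Z^r\cap[0,1]^r$ satisfying the hypothesis of $(\ast)$. By Chernoff's bound, $B$ contains at least $R\Lambda^{-C_2}/2$ of the nodes given by $(\ast)$, except with probability $\exp(-R\Lambda^{-C_2}/8)$.

Take a union bound over this grid. Rounding any $\theta\in[0,1]^r$ to it changes each $\theta^\top x_a$ by at most $r/n$. With total probability at least $1-\mathrm e^{-\Lambda^4}$, therefore,
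$$
\max_i|\theta^\top x_i|_{\mathbb T}\ge\tfrac16\quad\Longrightarrow\quad\sum_{b\in B}|\theta^\top x_b|_{\mathbb T}^2\ge\Lambda^2. \tag{6}
$$

**Step 3: Fourier inversion.** Fix $X_T$ and $B$ satisfying (6). Let $S$ be the difference of two independent uniformly random subset sums of $(x_b)_{b\in B}$. Its Fourier transform satisfies
$$
0\le\varphi(\theta)=\prod_{b\in B}\cos^2(\pi\theta^\top x_b)\le\exp\Big(-\sum_{b\in B}|\theta^\top x_b|_{\mathbb T}^2\Big).
$$
By Cauchy–Schwarz, $\int_{[0,1]^r}\varphi=\mathbb P(S=0)\ge\mathrm e^{-\beta}$. Since $\cos(2\pi y)\ge1/2$ when $|y|_{\mathbb T}\le1/6$, (6) gives
$$
\mathbb P(S=x_i)=\int_{[0,1]^r}\varphi(\theta)\cos(2\pi\theta^\top x_i)\,d\theta\ge\tfrac12\mathrm e^{-\beta}-\tfrac32\mathrm e^{-\Lambda^2}>0.
$$
So $B$ spans $X_T$. ∎

## B Main proofs

### B.1 Proof of Theorem 1

Let $Z$ be a function of $\tilde A$ with values in an abelian group. Define
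$$
\Delta_Z(y)=\mathrm{TV}\big((A,Z),(A,Z+y)\big).
$$
This function of $y$ is even and subadditive. It does not increase when a homomorphism is applied to $Z$ and $y$. Also $\Delta_{Z+Z'}\le\Delta_Z$ if $Z$ and $Z'$ depend on disjoint sets of slots.

Let $X$ be a *deterministic* matrix with rows $x_1,\dots,x_n$, at most $r$ columns, and entries in $\{0,\dots,n^T\}$. An edge $ab$ of $\tilde A_l$ contributes
$$
\Psi_{ab}=\mathbf e_ax_b^\top+\mathbf e_bx_a^\top
$$
to $\tilde A_lX$. Put $h=R^{20}$. A set of $h$ nodes is *rich* for $X$ if at most a fraction $1/n$ of its $R$-subsets fail to span $X$.

**Proposition B.1.** *Let $U$ be rich for $X$, and let $i\neq j$ lie outside $U$. Fix a layer, and let $F$ be its slots within $U\cup\{i,j\}$ other than $ij$. Then $Z=\sum_{ab\in F}\tilde A_{ab}\Psi_{ab}$ satisfies $\Delta_Z(\Psi_{ij})\le1/2$.*

*Proof.* Let $Z_0$ be the part of $Z$ coming from slots inside $U$. It takes at most $\mathrm e^{h\beta}$ values. By Lemma C.2, the average of $\Delta_{Z_0}(\Psi_{ab})$ over pairs in $U$ is at most
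$$
\sqrt{\beta/(\kappa(h-1))}\le R^{-9}. \tag{7}
$$

Next consider slots from $i$ to $U$. Draw disjoint uniformly random sets $B,B'\subset U$ of sizes $R$ and $R^6$. Put $w=\sum_{a\in B,b\in B'}\Delta_{Z_0}(\Psi_{ab})$, so that $\mathbb Ew\le R^{-2}$. If $B$ spans $X$, write $x_i=\sum_{a\in B}\alpha_ax_a$ and regard $\alpha$ as a vector in $\mathbb R^n$. For $b\in B'$,
$$
\Psi_{ib}=\sum_{a\in B}\alpha_a\Psi_{ab}+(\mathbf e_i-\alpha)x_b^\top. \tag{8}
$$
Define
$$
S=\sum_{b\in B'}\tilde A_{ib}x_b,\qquad Z_1=Z_0+\sum_{b\in B'}\tilde A_{ib}\Psi_{ib},\qquad Z_2=Z_0+(\mathbf e_i-\alpha)S^\top.
$$
Conditioning on the slots $ib$ and using (8) shows that $\mathrm{TV}((A,Z_1),(A,Z_2))\le w$. A second use of (8) gives
$$
\Delta_Z(\Psi_{ib})\le\Delta_{Z_1}(\Psi_{ib})\le2w+\Delta_{Z_2}(\Psi_{ib})\le3w+\Delta_S(x_b).
$$
By Lemma C.2, the average of $\Delta_S(x_b)$ over $b\in B'$ is at most $\Lambda R^{-3}\le R^{-2}$. Averaging over $B$ and $B'$ yields
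$$
\frac1h\sum_{b\in U}\Delta_Z(\Psi_{ib})\le\frac1n+4R^{-2}\le5R^{-2}. \tag{9}
$$
The same bound holds for $j$.

Finally, draw disjoint random $R$-subsets $B,B'$ of $U$. With probability at least $1-2/n$, both span $X$. Write $x_i=\sum_{a\in B}\alpha_ax_a$ and $x_j=\sum_{b\in B'}\alpha'_bx_b$. The vectors $u=\mathbf e_i-\alpha$ and $u'=\mathbf e_j-\alpha'$ satisfy $(uu'^\top+u'u^\top)X=0$. Expanding this identity gives
$$
\Psi_{ij}=\sum_a\alpha_a\Psi_{aj}+\sum_b\alpha'_b\Psi_{ib}-\sum_{a,b}\alpha_a\alpha'_b\Psi_{ab}.
$$
Subadditivity, (7) and (9) imply $\Delta_Z(\Psi_{ij})\le2/n+10/R+R^{-7}\le1/2$. ∎

We now allow $X$ to depend on the noise. Fix a slot $e_0$, and put $p=\lceil\log^2n\rceil$ and $N=\lfloor(n-2)/(Th)\rfloor$.

**Step 1: the quantity to be bounded.** Choose at random $TN$ disjoint sets $U_{t,u}$ of size $h$, for $t\in[T]$ and $u\in[N]$, avoiding the endpoints of $e_0$. A uniform $R$-subset of any one of them fails to span $X_T$ with probability at most $2\mathrm e^{-\Lambda^4}$, by Proposition A.1. By Markov's inequality and averaging, we can fix the sets so that the event
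$$
\mathcal E=\{\text{every }U_{t,u}\text{ is rich for }X_T\}
$$
fails with probability at most $2n^2\mathrm e^{-\Lambda^4}\le n^{-p}$. On $\mathcal E$, the sets are also rich for every $X_t$ with $t\le T$.

Call a slot *$t$-free* if it has no endpoint in any $U_{t',u}$ with $t'\le t$. For a $t$-free slot $e$, let $\mathcal F_{t,e}$ be generated by $X_t$, by $A_{-e}$, and by $\tilde A_f$ for all $t$-free $f\ne e$. Define
$$
\varepsilon_t=\max_{e\ t\text{-free}}\big\|\mathbb E[\tilde A_e\mid\mathcal F_{t,e}]-\pi_e\big\|_{L^p}.
$$
Since $X_0$ is deterministic, $\varepsilon_0=0$. We will prove that, for $t<T$,
$$
\varepsilon_{t+1}\lesssim h^2\varepsilon_t+\sqrt{p/N}. \tag{10}
$$

**Step 2: extracting fair signs.** Let $e=(l,\{i,j\})$ be $(t+1)$-free. For a deterministic $X$, let $F_u$ and $Z_u$ be the slot set and the sum of Proposition B.1, for $U_{t+1,u}$ and layer $l$. The sets $F_u$ are disjoint. Their slots are $t$-free but not $(t+1)$-free.

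Let $\nu_u(a,z)$ be the probability that $(A_{F_u},Z_u)=(a,z)$, and put
$$
\nu_u^\circ(a,z)=\tfrac12\min\{\nu_u(a,z),\nu_u(a,z+\Psi_{ij})\}.
$$
Given $(A_{F_u},Z_u)=(a,z)$, use an independent uniform variable to draw
$$
\eta_u=\begin{cases}-1&\text{with probability }\nu_u^\circ(a,z)/\nu_u(a,z),\\ +1&\text{with probability }\nu_u^\circ(a,z-\Psi_{ij})/\nu_u(a,z),\\ 0&\text{otherwise.}\end{cases}
$$
Put $Z_u^\circ=Z_u-\mathbf 1\{\eta_u=1\}\Psi_{ij}$. Then $(A_{F_u},Z_u^\circ,\eta_u)$ takes each of the values $(a,z,\pm1)$ with probability $\nu_u^\circ(a,z)$. So a nonzero $\eta_u$ is a fair sign given $(A_{F_u},Z_u^\circ)$. Moreover,
$$
\mathbb E\eta_u=0,\qquad m_u(X):=\mathbb E|\eta_u|=1-\Delta_{Z_u}(\Psi_{ij}). \tag{11}
$$

Let the record $\mathcal R^X$ consist of:

- the true values $A_{-e}$;
- the perturbed values outside $\{e\}\cup\bigcup_uF_u$;
- all pairs $(Z_u^\circ,|\eta_u|)$;
- the count $\Sigma=\tilde A_e+\#\{u:\eta_u=1\}$.

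Write $N'=\sum_u|\eta_u|$ and $\Sigma'=N'+1-\Sigma$. Given the first three items, $\Sigma$ is $\tilde A_e$ plus an independent Binomial$(N',1/2)$ variable. Bayes' rule gives
$$
\mathbb E[\tilde A_e\mid\mathcal R^X]=\frac{\pi_e\Sigma}{\pi_e\Sigma+(1-\pi_e)\Sigma'}.
$$
The denominator is at least $\pi_e(1-\pi_e)(N'+1)$. Hence
$$
\big|\mathbb E[\tilde A_e\mid\mathcal R^X]-\pi_e\big|\le\frac{|\Sigma-\Sigma'|}{N'+1}\le\frac{1+|\sum_u\eta_u|}{1+\sum_u|\eta_u|}. \tag{12}
$$

**Step 3: substituting $X=X_t$.** Carry out the same construction with the random matrix $X_t$, and let $\mathcal R=(X_t,\mathcal R^{X_t})$.

For each $X$, the record $\mathcal R^X$ determines all products $\tilde A_{l'}X$. This is because the unrecorded slots contribute $\sum_uZ_u^\circ+\Sigma\Psi_{ij}$ in total. By Lemma 1, for every attained value $(X,\mathsf r)$ of $\mathcal R$,
$$
\{\mathcal R=(X,\mathsf r)\}=\{\mathcal R^X=\mathsf r\}.
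$$
Therefore (12) also holds with $\mathcal R$ in place of $\mathcal R^X$.

Lemma 1 also shows that $\mathcal R$ determines $X_{t+1}$, so $\mathcal F_{t+1,e}\subset\sigma(\mathcal R)$. By Jensen's inequality, it remains to bound the $L^p$ norm of the right side of (12). From now on, the $\eta_u$ are those built from $X_t$.

**Step 4: the signs remain nearly fair.** Reveal $X_t$ first. Then, for $u=1,\dots,N$, reveal the pairs $(A_f,\tilde A_f)$ for $f\in F_u$ one at a time, followed by the uniform variable defining $\eta_u$. Let $\mathcal G_u$ be the information after round $u$, with $\mathcal G_0=\sigma(X_t)$.

Consider the moment before slot $f$ is revealed. Apart from independent uniform variables, the current information $\mathcal G$ is contained in $\mathcal F_{t,f}$. Given $\tilde A_f$, the variable $A_f$ is independent of $\mathcal G$. Thus the conditional law of $(A_f,\tilde A_f)$ is at total variation distance $|\mathbb E[\tilde A_f\mid\mathcal G]-\pi_f|$ from its unconditional law. This distance has $L^p$ norm at most $\varepsilon_t$.

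Replace the pairs in $F_u$ by independent copies, from the last to the first, keeping $X_t$ unchanged. Each replacement changes the conditional mean, given $\mathcal G_{u-1}$, of a $[-1,1]$-valued function by at most $2\varepsilon_t$ in $L^p$. After all replacements, the means are those in (11). Since $|F_u|\le h^2$,
$$
\big\|\mathbb E[\eta_u\mid\mathcal G_{u-1}]\big\|_{L^p}\le2h^2\varepsilon_t,\qquad
\big\|\mathbb E[|\eta_u|\mid\mathcal G_{u-1}]-m_u(X_t)\big\|_{L^p}\le2h^2\varepsilon_t.
$$
Together with Azuma's inequality, this shows that
$$
S_1=\frac1N\Big|\sum_u\eta_u\Big|\quad\text{and}\quad S_2=\frac1N\Big|\sum_u\big(|\eta_u|-m_u(X_t)\big)\Big|
$$
both have $L^p$ norm $O(h^2\varepsilon_t+\sqrt{p/N})$.

On $\mathcal E$, Proposition B.1 gives $m_u(X_t)\ge1/2$. If also $S_2\le1/4$, then $N'\ge N/4$. The right side of (12) never exceeds 1, so it is always at most
$$
4/N+4S_1+4S_2+\mathbf 1_{\mathcal E^c}.
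$$
As $\|\mathbf 1_{\mathcal E^c}\|_{L^p}\le1/n$, this proves (10). Iterating gives $\varepsilon_T\le\Lambda^{C_3}/\sqrt n$ for some $C_3$.

**Step 5: from posteriors to privacy.** The slot $e_0$ is $T$-free and was arbitrary. Put $\zeta=3\Lambda^{C_3}/\sqrt n$. Jensen's and Markov's inequalities give, for every slot $e$,
$$
\mathbb P\big(|\mathbb E[\tilde A_e\mid X_T,A_{-e}]-\pi_e|>\zeta\big)\le\mathrm e^{-p}. \tag{13}
$$
Given $A_{-e}$, let $\mu_b$ be the law of $X_T$ when $\tilde A_e=b$, and let $\mu=\pi_e\mu_1+(1-\pi_e)\mu_0$. Let $\mathcal B_e$ be the set of values of $X_T$ at which the event in (13) occurs. Except with probability $sn^{D+2}\mathrm e^{-p}/\kappa\le n^{-D}$ over $A$, we have $\mu(\mathcal B_e)\le\kappa n^{-D}$ for all $e$. Then $\mu_0(\mathcal B_e)$ and $\mu_1(\mathcal B_e)$ are at most $n^{-D}$.

Outside $\mathcal B_e$, Bayes' rule puts both $\mu_0/\mu$ and $\mu_1/\mu$ within $\zeta/\kappa$ of 1. The output laws at $A$ and at its neighbor across $e$ are mixtures of $\mu_0$ and $\mu_1$. Their ratio outside $\mathcal B_e$ therefore lies between $\mathrm e^{-3\zeta/\kappa}$ and $\mathrm e^{3\zeta/\kappa}$. For $C$ large enough, $3\zeta/\kappa\le\epsilon'$. ∎

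### B.2 Proof of Theorem 2

Let $Q=\sum_lP_l^2$ and $E_l=\bar A_l-P_l$. Let $V$ be an orthonormal basis of the column space of $\Theta$, and write $\Pi=VV^\top$ and $\hat\Pi=\hat V\hat V^\top$. By the assumptions, $Q$ has this column space and $\lambda_K(Q)\gtrsim n^2\rho^2$.

By Lemma C.3(c), $\max_l\|A_l-P_l\|_2\lesssim\sqrt n$ with probability at least $1-\mathrm e^{-n}$. Take such an $A$, or any neighbor of it, as the input. By the same lemma, with probability at least $1-\mathrm e^{-n}$ over RR we have $\max_l\|E_l\|_2\lesssim\sqrt n$. We work on this event.

Put $\vartheta=1/(\rho\sqrt n)\le n^{-\gamma}$. Since $\|P_l\|_2\le n\rho$ and $\|G_l\|_2\le n$, Weyl's inequality and the Davis–Kahan theorem give
$$
\|M-Q\|_2\lesssim n^{3/2}\rho,\qquad\max_{j>K}|\lambda_j(M)|\lesssim\vartheta\lambda_K(M),\qquad\|\hat\Pi-\Pi\|_2\lesssim\vartheta. \tag{14}
$$
Let $u=\lceil(2D+3)/\gamma\rceil$. Then
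$$
\big\|M^uV(\hat V^\top V)^{-1}(\hat V^\top M\hat V)^{-u}-\hat V\big\|_2\lesssim\vartheta^u\le n^{-2D-3}.
$$
So the column space of $M^u\Theta$ has an orthonormal basis $V^*$ with $\|V^*-\hat V\|_2\lesssim n^{-2D-3}$.

Let $x$ be a column of $X_t$. Then $\tilde A_lx$ and $G_lx$ are sums of columns of $X_{t+1}$, and $\mathbf 1\mathbf 1^\top x=(\mathbf 1^\top x)\Theta\mathbf 1$. By induction, $M^u\Theta$ is a function of $X_{2u}$.

Put $Y^*=V^*O+\tau\Xi$. Off the event above, take any orthonormal basis of the same column space, or a fixed frame if $M^u\Theta$ is rank deficient. The law of $Y^*$ does not depend on the basis chosen, so $Y^*$ is distributed as a post-processing of $X_{2u}$. By Theorem 1, it is $(\epsilon',n^{-D-1})$-edge-DP at $A$ with probability at least $1-n^{-D-1}$.

Given $\tilde A$ and $O$, the matrices $Y$ and $Y^*$ are uniform on translates of a cube of side $\tau$. On the event above, their total variation distance is at most $nK\|V^*-\hat V\|_2/\tau\le n^{-D-1}$. Replacing $Y^*$ by $Y$ thus adds at most $(1+\mathrm e)(n^{-D-1}+\mathrm e^{-n})$ to $\delta$. The total is at most $n^{-D}$. ∎

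### B.3 Proof of Theorem 3

We show that an adversary who knows $A$ can estimate the noise statistic
$$
S=\sum_l(\bar A_l-A_l)P_lV.
$$
Independence across slots gives
$$
\mathbb E\|S\|_F^2\ge\kappa(n-1)\operatorname{tr}Q\gtrsim n^3\rho^2,\qquad\mathbb E\|\Pi S\|_F^2\lesssim n^2\rho^2.
$$
We have $(I-\hat\Pi)M\hat\Pi=0$ and $(I-\Pi)P_l=0$. On the event $\max_l\|E_l\|_2\lesssim\sqrt n$, (14) therefore gives
$$
-(I-\hat\Pi)Q\hat\Pi V=(I-\hat\Pi)(M-Q)\hat\Pi V=(I-\Pi)\sum_lE_lP_lV+O(n),
$$
with the error measured in Frobenius norm. Since $\|YY^\top-\hat\Pi\|_2\lesssim n^{-3/2}$, we may replace $\hat\Pi$ by $YY^\top$ on the left.

The difference $\sum_lE_lP_lV-S$ is a function of $A$. Hence $(I-\Pi)S$ is within $O(n)$ of a function of $(Y,A)$. The complementary event has exponentially small probability, and all quantities are polynomially bounded. It follows that
$$
\mathbb E\|S-\mathbb E[S\mid Y,A]\|_F^2\lesssim n^2=o(n^3\rho^2),
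\qquad\text{so}\qquad
\mathbb E\|\mathbb E[S\mid Y,A]\|_F^2\gtrsim n^3\rho^2.
$$
Put $b_e=\mathbb E[\tilde A_e\mid Y,A]-\mathbb E[\tilde A_e\mid A]$. Since $\|P_l\|_2\le n\rho$, we have $\|\mathbb E[S\mid Y,A]\|_F^2\lesssim n^2\rho^2\sum_eb_e^2$. There are $O(n^2)$ slots, so some slot satisfies $\mathbb Eb_e^2\gtrsim1/n$.

Fix this slot and an input $A$. Let $g_b$ be the density of $Y$ given $\tilde A_e=b$. Let $g$ and $g'$ be its densities at $A$ and at the neighbor across $e$. Then
$$
|g-g'|=(q+q'-1)|g_1-g_0|,\qquad b_e=\operatorname{Var}(\tilde A_e\mid A)\,\frac{g_1-g_0}{g}(Y).
$$
We may assume $\epsilon'\le1$. If the message is $(\epsilon',\delta)$-edge-DP at $A$, then $|g-g'|\le2\epsilon'g+w$, where
$$
w=(g-\mathrm e^{\epsilon'}g')_++(g'-\mathrm e^{\epsilon'}g)_+,\qquad\int w\le2\delta.
$$
As $|b_e|\le1$, we get $b_e^2\lesssim(\epsilon')^2+(w/g)(Y)$. Hence $\mathbb E[b_e^2\mid A]\lesssim(\epsilon')^2+\delta$. The remaining inputs contribute at most $\delta$ to $\mathbb Eb_e^2$, which proves the theorem. ∎

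### B.4 Proof of Theorem 4

Let $k$ be a large constant, and let $y$ be the indicator vector of the nodes $1,\dots,k$. Let $z\in\{0,1\}^n$ vanish on these nodes and be uniformly random elsewhere. Take $A_1=yz^\top+zy^\top$, and leave the other layers empty. Then $A_1^2$ is positive semidefinite of rank at most 2, and $A_1^2z=k\|z\|_2^2z$.

With probability $1-o(1)$, we have $\|z\|_2^2\ge n/3$ and $\|M-A_1^2\|_2\le C_4\sqrt k\,n$, where $C_4$ does not depend on $k$. Since $K\ge2$, Weyl's inequality gives $\|(I-\hat\Pi)M\|_2\le C_4\sqrt k\,n$. Therefore
$$
\|(I-\hat\Pi)z\|_2=\frac{\|(I-\hat\Pi)A_1^2z\|_2}{k\|z\|_2^2}\le4C_4\sqrt{n/k}.
$$
Define $\hat z_j=\sum_{a\ne j}(YY^\top)_{ja}z_a$, which depends only on $Y$ and $z_{-j}$. Using $\|\hat\Pi\|_F=\sqrt K$, we obtain, for $k$ large enough,
$$
\|\hat z-z\|_2\le4C_4\sqrt{n/k}+\sqrt K+o(1)\le\sqrt n/10.
$$
Thresholding $\hat z$ at $1/2$ thus makes at most $n/25$ errors.

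Hence some $z_j$ with $j>k$ can be guessed from $(Y,z_{-j})$ with probability at least $0.9$. For some value of $z_{-j}$, the laws of $Y$ under $z_j=0$ and $z_j=1$ are then at total variation distance at least $0.8$. These two inputs differ in $k$ slots. The triangle inequality gives the theorem with $c_*=0.8/k$. ∎

## C Auxiliary lemmas

**Lemma C.1.** *Let the $\xi_k$ be finitely many independent symmetric variables in $\{-1,0,1\}$, with $\phi\le\mathbb P(\xi_k\ne0)\le1/2$. Suppose that at least $N$ of the real numbers $u_k$ satisfy $|u_k|_{\mathbb T}\ge\sigma>0$. Then $S=\sum_k\xi_ku_k$ satisfies*
$$
\mathbb P\Big(|S|_{\mathbb T}\ge\tfrac1{16}\min\{1,\sigma\sqrt{\phi N}\}\Big)\ge\phi/2.
$$

*Proof.* Let $\eta=\frac18\min\{1,\sigma\sqrt{\phi N}\}$. Suppose first that some $|u_k|_{\mathbb T}\ge2\eta$. Given the other variables, $\xi_k=0$ and $\xi_k=1$ cannot both give $|S|_{\mathbb T}<\eta$. Each has probability at least $\phi/2$, which proves the claim in this case.

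Otherwise put $m=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$, so that $|mu_k|_{\mathbb T}=m|u_k|_{\mathbb T}$ for all $k$. Since $1-\cos(2\pi y)\ge8|y|_{\mathbb T}^2$,
$$
\mathbb E\cos(2\pi mS)=\prod_k\big(1-\mathbb P(\xi_k\ne0)(1-\cos2\pi mu_k)\big)\le\mathrm e^{-8\phi Nm^2\sigma^2}\le\mathrm e^{-8}.
$$
It follows that $\mathbb P(|mS|_{\mathbb T}\ge1/6)\ge1/4$, as otherwise the expectation would be at least $1/8$. On this event, $|S|_{\mathbb T}\ge1/(6m)\ge\eta/2$. ∎

**Lemma C.2.** *Let $Z=\sum_{f\in F}\tilde A_fy_f$, where the $y_f$ are fixed elements of an abelian group. If $Z$ takes at most $\mathrm e^b$ values, then*
$$
\frac1{|F|}\sum_{f\in F}\Delta_Z(y_f)\le\sqrt{\frac{b}{2\kappa|F|}}.
$$

*Proof.* Given $A$, the $\tilde A_f$ are independent. Hence the conditional mutual informations satisfy $\sum_fI(\tilde A_f;Z\mid A)\le b$.

Let $t_f$ be the total variation distance, given $A$, between $Z-\tilde A_fy_f$ and its translate by $y_f$. It depends only on $A_{-f}$, and $\mathbb Et_f\ge\Delta_Z(y_f)$. Pinsker's inequality gives
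$$
I(\tilde A_f;Z\mid A)\ge2\,\mathbb E\big[\operatorname{Var}(\tilde A_f\mid A_f)\,t_f^2\big]\ge2\kappa\Delta_Z(y_f)^2.
$$
Sum over $f$ and apply Cauchy–Schwarz. ∎

**Lemma C.3 (Standard facts).**

(a) *A multilinear polynomial of degree $d$ in independent centered $[-1,1]$-valued variables has $L^p$ norm at most $p^{d/2}$ times the Euclidean norm of its coefficients, for $p\ge2$.*

(b) *Let an event $\mathcal B$ depend on independent random elements $\zeta_0,\dots,\zeta_d$, and let $\zeta'_1,\dots,\zeta'_d$ be independent copies of $\zeta_1,\dots,\zeta_d$. With probability at least $\mathbb P(\mathcal B)^{2^d}$, the event holds under all $2^d$ ways of replacing some of $\zeta_1,\dots,\zeta_d$ by their copies.*

(c) *A symmetric $n\times n$ matrix with independent, centered, uniformly bounded entries on and above the diagonal has spectral norm $O(\sqrt n)$ with probability at least $1-\mathrm e^{-2n}$.*

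*Proof.* For (a), convexity allows the variables to be replaced one at a time by random signs. The claim is then Bonami's inequality (O'Donnell, 2014, Theorem 9.21). Part (b) follows from $d$ applications of Cauchy–Schwarz; see Costello et al. (2006). For (c), see Vershynin (2018, Corollary 4.4.8). ∎
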